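# The Hidden Cash Scale of Recursive Certainty Equivalents with an Application to the Robust Orlicz Risk

Claude

*Autonomous unpublished manuscript*

*Abstract*—Continuous-time recursive risks are usually derived by iterating a one-period certainty equivalent and formally shrinking the period. We determine when this is legitimate for bounded terminal payoffs, without assuming convexity, homogeneity, or cash additivity. First, a continuous and strictly monotone certainty equivalent generates a unique value on every finite absorbing Markov chain if and only if it is cash subadditive in some, possibly hidden, scale. Second, a smooth certainty equivalent has a discretization-independent limit in every quasi-left-continuous filtration if and only if its influence function defines an implicit mean with such a scale. This condition is equivalent to a linear inequality, and also to well-posedness of the limit equation in all filtrations. If predictable jumps are admitted, betweenness is the only further requirement. An elementary weighted utility has no such scale, and its limit equation loses uniqueness under jumps of infinite activity. The results are applied to the robust Orlicz risk with a smooth divergence penalty.

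## 1. INTRODUCTION

### 1.1. Background

Dynamic evaluations of risk in economics, insurance, and energy management apply a one-period certainty equivalent backward in time [1]. Continuous-time models arise by shortening the period. Yoshioka and Tsujimura [2] did this for the robust Orlicz risk [3] through a formal expansion. They found that risk aversion and uncertainty aversion merge into one coefficient along a diffusion, and named jumps of infinite activity as an unresolved difficulty. A general question lies behind their derivation: which certainty equivalents have a continuous-time limit that does not depend on how information is discretized?

Formal limits and local expansions are available for smooth certainty equivalents [4–6]. Convergence has been proved for those of expected-utility type [7] and for rescaled risk measures along random walks [8]. The general stability theorem for backward stochastic differential equations (BSDEs) in [9] needs a Lipschitz generator and a quasi-left-continuous limit. Law-invariant recursions in discrete time were recently axiomatized in [10].

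A related literature studies uniqueness of recursive utility [11,12]. A standard hypothesis there is that the certainty equivalent is subadditive under constant shifts, or subhomogeneous. The Orlicz risk is homogeneous by construction. Such hypotheses look like technical conveniences. We show that, up to a change of scale, they are necessary.

### 1.2. Contribution

Throughout, certainty equivalents are continuous and strictly monotone, payoffs are terminal with compact range, and there is no discounting. The paper establishes the following:

- ✓ Equivalence between uniqueness of recursive values and the existence of a cash scale.
- ✓ Necessary and sufficient conditions for a smooth certainty equivalent to have a continuous-time limit.
- ✓ An explicit counterexample, and the limit of the robust Orlicz risk under jumps.

#### 1.2.1 Cash Scale

Uniqueness on Markov chains is an ordinal property, unchanged by increasing transformations of payoffs. **Theorem 1** shows that it nevertheless produces a cardinal unit in which the evaluation is nonexpansive. Converses of the contraction principle [13] build an abstract metric for a single map. Here one scalar function serves all chains at once. Its construction counts steps, in the manner of the Haar measure.

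#### 1.2.2 Continuous-Time Limit

**Theorems 2 and 3** characterize the existence of the limit and identify it. For quadratic Brownian BSDEs, a change of variable supplies the monotonicity needed for uniqueness [14]. We find that with jumps such a change can fail to exist, and that it exists precisely when our limit equation is well posed in every filtration. Convex geometry plays a comparable role for martingales on manifolds [15].

Our existence proof adapts the slicing method of [16,17] to arbitrary filtrations. Betweenness is due to Chew and Dekel [18,19], and Weber [20] related it to dynamic consistency of cash-additive risk measures.

#### 1.2.3 Application

The scale condition holds automatically for smooth evaluations that are convex, concave, homogeneous, or cash additive, so it is invisible in those theories. It fails for a simple weighted utility. Among smooth divergence penalties in the robust Orlicz risk, only the relative entropy gives a limit in every filtration.

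#### 1.2.4 Organization of The Paper

The setting is fixed in **Section 2** and the theorems are stated in **Section 3**. Examples follow in **Section 4** and open points in **Section 5**. The theorems are proved in the **Appendices**.

## 2. STOCHASTIC MODEL

### 2.1. Certainty Equivalents

Let $I$ be an open interval. A *payoff* is a random variable with values in a compact subset of $I$. A *certainty equivalent* (CE) $\rho$ assigns a number in $I$ to each finitely supported law on $I$, and we write $\rho(X)$ for its value at the law of $X$. We always assume:

- (C1) $\rho(\delta_y)=y$.
- (C2) $\rho(X)<\rho(X')$ if $X\le X'$ and $\mathbb P(X<X')>0$.
- (C3) For each $k$, $\rho(\sum_{j\le k}p_j\delta_{x_j})$ is continuous in the points $x_j$ and the weights $p_j\ge0$.

A CE has *betweenness* if its value at a mixture of two laws lies between its values at those laws. A *cash scale* of $\rho$ is a continuous, strictly increasing $s:I\to\mathbb R$ such that, for all $t\ge0$,

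$$s(X')\le s(X)+t\quad\Longrightarrow\quad s(\rho(X'))\le s(\rho(X))+t. \tag{1}$$

The choice $s(x)=x$ gives cash subadditivity [21], and $s=\log$ gives subhomogeneity.

We call $\rho$ *smooth* if it extends to compactly supported laws and has a local utility $U$ in the spirit of Machina [22]:

$$\rho(\nu)-\rho(\mu)=\int_0^1\!\!\int U(x,\mu_p)\,(\nu-\mu)(dx)\,dp,\qquad \mu_p=(1-p)\mu+p\nu. \tag{2}$$

We require that $U_x>0$, and that $U_x,U_{xx}$ are continuous on $J\times\mathcal P(J)$ for each compact $J\subset I$, where $\mathcal P(J)$ is the set of laws on $J$ with the weak topology. We also require that the *influence function*

$$H(x,y)=U(x,\delta_y)-U(y,\delta_y)=\lim_{p\downarrow0}\frac{\rho(p\delta_x+(1-p)\delta_y)-y}{p} \tag{3}$$

is $C^\infty$ on $I^2$.

We say that $H$ *defines an implicit mean* $\bar\rho$ if $\mathbb EH(X,y)=0$ has exactly one root $y=\bar\rho(X)$ for each finitely valued payoff $X$. In that case $\mathbb EH(X,y)$ has the sign of $\bar\rho(X)-y$, and hence $\bar\rho$ is a CE with betweenness.

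### 2.2. Information and Recursion

Filtrations are indexed by $[0,T]$, satisfy the usual conditions, and are trivial at time 0. A *step filtration* changes only at deterministic dates $0=t_0<\dots<t_k=T$. It is a *tree* if its σ-fields are finite up to null sets. On a tree, the recursive value of a payoff $\xi$ is defined through conditional laws by

$$\mathcal R_T(\xi)=\xi,\qquad \mathcal R_t(\xi)=\rho\big(\mathcal R_{t_i}(\xi)\,\big|\,\mathcal F_{t_{i-1}}\big),\quad t_{i-1}\le t<t_i. \tag{4}$$

For a smooth CE this makes sense on every step filtration.

### 2.3. Invariance

All paths are frozen after $T$. Convergence of processes means convergence in probability for the Skorokhod $J_1$ topology. We write $\mathbb F^n\to\mathbb F$ if $\mathbb E[\zeta|\mathcal F^n_\cdot]\to\mathbb E[\zeta|\mathcal F_\cdot]$ for every bounded $\mathcal F_T$-measurable random vector $\zeta$. This is the weak convergence of filtrations [23]. It extends to integrable $\zeta$ by Doob's inequality. It holds, for example, when $\mathbb F^n$ samples $\mathbb F$ on grids of vanishing mesh.

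An *approximation* of $(\mathbb F,\xi)$ consists of step filtrations $\mathbb F^n\to\mathbb F$ and $\mathcal F^n_T$-measurable payoffs $\xi_n$. These must take values in one compact subset of $I$ and converge in probability to the $\mathcal F_T$-measurable payoff $\xi$.

A CE is *invariant* on a class of filtrations if the numbers $\mathcal R^n_0(\xi_n)$ converge for every approximation by trees of every $(\mathbb F,\xi)$ with $\mathbb F$ in that class. Interlacing two approximations shows that they have the same limit.

## 3. CASH SCALE AND LIMIT EQUATION

### 3.1. Recursion on Markov Chains

An *absorbing chain* is a finite Markov chain $(p_{ij})$ that is absorbed almost surely from every state. Given values in $I$ at the absorbing states, the recursion at the other states reads

$$v_i=\rho\Big(\sum_jp_{ij}\delta_{v_j}\Big). \tag{5}$$

A solution exists by Brouwer's theorem. Our first result needs no smoothness (proof in **Appendix A**).

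**Theorem 1** *For any CE $\rho$, the following are equivalent.*

1. *Equation (5) has a unique solution for every absorbing chain and all absorbing values.*
2. *For each compact $J\subset I$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that $|\mathcal R_0(\xi)-\mathcal R_0(\xi')|\le\varepsilon$ on every tree, whenever $\xi,\xi'$ are $J$-valued and $|\xi-\xi'|\le\varepsilon'$.*
3. *$\rho$ has a cash scale.*

### 3.2. Limit Equation

Let $\rho$ be smooth. For a semimartingale $Y$ with values in a compact subset of $I$, set

$$V(Y)_t=Y_t-Y_0+\frac12\int_0^tH_{xx}(Y_-,Y_-)\,d[Y]^c+\sum_{r\le t}\big(H(Y_r,Y_{r-})-\Delta Y_r\big). \tag{6}$$

We say that $Y$ *solves the limit equation* for $\xi$ if $Y_T=\xi$ and $V(Y)$ is a local martingale. Recall that a filtration is quasi-left-continuous if its martingales do not jump at predictable times.

**Theorem 2** *For a smooth CE $\rho$, the following are equivalent.*

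- *(a) $\rho$ is invariant on quasi-left-continuous filtrations.*
- *(b) $H$ defines an implicit mean that has a cash scale.*
- *(c) There is a locally Lipschitz $w:I\to(0,\infty)$ such that, for almost every $y$ and all $x$,*

$$\mathcal Lw(x,y):=w(x)H_x(x,y)+w(y)H_y(x,y)-w'(y)H(x,y)\le0. \tag{7}$$

- *(d) In every filtration, the limit equation has exactly one solution for every payoff.*
- *(e) In the filtration of some Lévy process whose Lévy measure is infinite and atomless, the limit equation has at most one solution for every payoff.*

*Under these conditions, $\mathcal R^n(\xi_n)$ converges as a process to the solution, for every approximation of $(\mathbb F,\xi)$ with $\mathbb F$ quasi-left-continuous.*

**Remark 1** If all martingales are continuous, the limit equation says that $u(Y)$ is a martingale, where $u''(y)/u'(y)=H_{xx}(y,y)$. It is then uniquely solvable without (7). The obstruction therefore cannot be detected from a diffusion model.

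### 3.3. Predictable Jumps

Scheduled announcements violate quasi-left-continuity. They add exactly one requirement.

**Theorem 3** *A CE that is invariant on all filtrations has betweenness and a cash scale. Conversely, a smooth CE with betweenness and a cash scale is invariant on all filtrations. In that case $\mathcal R^n(\xi_n)$ converges to the unique solution of the limit equation for every approximation.*

**Theorems 2 and 3** are proved in **Appendices B–E**.

## 4. APPLICATION

### 4.1. Cases with an Automatic Scale

Let $\rho$ be smooth. By (3), $H$ inherits symmetry and convexity from $\rho$.

- If $\rho$ is cash additive, then $H_x+H_y=0$, and $w=1$ satisfies (7).
- If $\rho$ is positively homogeneous on $(0,\infty)$, then $xH_x+yH_y=H$, and $w(x)=x$ satisfies (7).
- If $\rho$ is convex in the payoff, then $H$ is jointly convex, so $0=H(b,b)\ge H+(b-x)H_x+(b-y)H_y$. Letting $b\uparrow\sup I$ gives (7) with $w(x)=\sup I-x$, or with $w=1$ if $\sup I=\infty$. The concave case is symmetric.

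### 4.2. A Weighted Utility without a Limit

On $I=(0,\infty)$, consider

$$\rho(Z)=\frac{1+\mathbb EZ}{1+\mathbb E[1/Z]}. \tag{8}$$

This weighted utility [18] is smooth and has betweenness. Its influence function is $H(z,y)=(1+z-y-y/z)/(1+1/y)$.

Suppose that (7) holds, and put $W(z)=w(z)/z$. Taking expectations in (7) at $y=\rho(Z)$, outside a null set of values $y$, gives

$$W(y)\ge\frac{\mathbb E[ZW(Z)]}{1+\mathbb EZ}+\frac{\mathbb E[W(Z)/Z]}{1+\mathbb E[1/Z]}.$$

Let $Z$ equal $1$ or $z>1$ with equal probabilities. Then $y=F(z):=(3+z)/(3+1/z)$, and by continuity

$$W(F(z))\ge\frac z{3+z}W(z)+\frac14W(1)\qquad\text{for all }z>1. \tag{9}$$

Define $z_0=5$ and $F(z_{k+1})=z_k$. Since $F(z)\le z/2$ for $z\ge5$, we have $z_k\ge5\cdot2^k$, so $\prod_kz_k/(3+z_k)>0$. Iterating (9) gives $W(5)=\infty$, which is impossible.

Thus (8) has several values on some absorbing chain, and it is not invariant even on quasi-left-continuous filtrations. In the filtration of a gamma process, its limit equation has two bounded solutions with the same terminal value.

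### 4.3. The Robust Orlicz Risk

Let $\Phi$ be a $C^\infty$ bijection of $(0,\infty)$ with $\Phi'>0$ and $\Phi(1)=1$. It need not be convex. Let $f$ be a divergence function whose conjugate $g$ is finite and $C^\infty$, with $g(0)=0$, $g'(0)=1$, and $g''>0$. Put $\eta=g''(0)$ and

$$\rho(Z)=\inf\Big\{h>0:\ \sup_{\mathbb Q}\Big(\mathbb E_{\mathbb Q}\Phi(Z/h)-\mathbb Ef\big(\tfrac{d\mathbb Q}{d\mathbb P}\big)\Big)\le1\Big\}. \tag{10}$$

The supremum equals $\min_m\{m+\mathbb Eg(\Phi(Z/h)-m)\}$ [24]. The implicit function theorem then shows that $\rho$ is smooth, with

$$H(z,y)=y\,\Theta(z/y),\qquad\Theta=g(\Phi-1)/\Phi'(1).$$

By homogeneity, **Theorem 2** applies. In every quasi-left-continuous filtration, including those with infinite jump activity, the recursion converges. Its limit is the unique $Y$, bounded away from $0$ and $\infty$, such that $Y_T=\xi$ and

$$Y+\frac{\eta'}2\int\frac{d[Y]^c}{Y_-}+\sum\big(Y_-\Theta(Y/Y_-)-\Delta Y\big),\qquad\eta'=\frac{\eta\Phi'(1)^2+\Phi''(1)}{\Phi'(1)}, \tag{11}$$

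is a local martingale. The second term is the nonlinear term of [2]. Even with jumps, risk and uncertainty enter only through the single function $\Theta$.

Remark 1 of [2] suggests using divergences other than the relative entropy. However, *(10) is invariant on all filtrations if and only if $g(u)=(e^{\eta u}-1)/\eta$ for $u>-1$*, which is the conjugate of the relative entropy.

To see this, suppose that $\rho$ is invariant. It then has betweenness, so $\rho=\bar\rho$ by **Appendix E**. If $\rho(Z)=1$, we get $\mathbb Eg(\Phi(Z)-1)=0$. Hence $m=1$ is the minimizer, and $\mathbb Eg'(\Phi(Z)-1)=1$. Two-point laws show that $(g'-1)/g$ is constant on $(-1,\infty)\setminus\{0\}$, that is, $g'=1+\eta g$. Conversely, this identity makes $m=1$ the minimizer at $h=\bar\rho(Z)$. Then $\rho=\bar\rho$, and **Theorem 3** applies with $s=\log$.

## 5. CONCLUSION

Uniqueness of recursive values on absorbing chains is equivalent to cash subadditivity in some scale. For smooth CEs, the same condition on the associated implicit mean decides whether a continuous-time limit exists in quasi-left-continuous filtrations. Predictable jumps require betweenness in addition. The Orlicz risk with an entropic penalty has both properties.

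Running costs, controls, and unbounded payoffs were not treated. The necessary conditions in **Theorem 3** hold without smoothness, but the minimal regularity under which they are sufficient remains open.

# APPENDICES

## A. Proof of Theorem 1

**Lemma A** *For each compact interval $J\subset I$, there are $p_0\in(0,1)$ and a compact interval $J'\supset J$ in $I$ with the following properties. For $x,y\in J$ and $p\in[0,p_0]$, the equation*

$$\rho(p\delta_x+(1-p)\delta_z)=y \tag{12}$$

*has a unique root $z(p)\in J'$, which is continuous in $p$. For each $\varepsilon>0$ there is $\varepsilon'>0$, independent of $x,y$, such that*

$$\rho(p_0\delta_{x+\varepsilon}+(1-p_0)\delta_{z(p_0)})\ge y+\varepsilon'\qquad\text{if }x+\varepsilon\in J. \tag{13}$$

*Proof.* Take $J'$ containing $J$ in its interior. For small $p_0$, the left side of (12) lies below $J$ at $z=\min J'$ and above $J$ at $z=\max J'$. Now (C2) and (C3) give $z(p)$ and its continuity. The gain from replacing $x$ by $x+\varepsilon$ is a positive continuous function of $(x,z)$ on a compact set, which gives (13). ∎

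**1 ⇒ 2.** Suppose that 2 fails for an interval $J$ and some $\varepsilon$, and take $\varepsilon'$ from **Lemma A**. Passing to the minimum and maximum of the two payoffs, we find a tree and $J$-valued payoffs $\xi\le\xi'\le\xi+\varepsilon'$ with root values $x$ and $x'\ge x+\varepsilon$.

Consider a leaf at which the payoffs equal $y$ and $y'$. The function $p\mapsto\rho(p\delta_{x'}+(1-p)\delta_{z(p)})$ equals $y$ at $0$ and is at least $y'$ at $p_0$. It therefore equals $y'$ at some $p\le p_0$. From this leaf, return to the root with probability $p$, and otherwise enter a new absorbing state of value $z(p)$.

Doing this at every leaf produces an absorbing chain. The node values of $\mathcal R(\xi)$ and of $\mathcal R(\xi')$ are two different solutions of (5).

**2 ⇒ 3.** Take compact intervals $J_n=[a_n,b_n]\uparrow I$. Let $\varepsilon_n$ be given by 2 for $J_n$ and the tolerance $1/n$. For $y\in J_n$, define

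$$\theta_n(y)=\sup\{\mathcal R_0(\xi'):\ \xi'\le\xi+\varepsilon_n,\ \mathcal R_0(\xi)\le y\},$$

where the supremum runs over all trees and $J_n$-valued payoffs. The map $\theta_n:J_n\to J_n$ is nondecreasing, and

$$\min(y+\varepsilon_n,b_n)\le\theta_n(y)\le y+1/n.$$

Attach a nearly optimal tree to each outcome of a finitely valued $X\in J_n$. By (C3), $\rho(\theta_n(X))\le\theta_n(\rho(X))$. The iterates therefore satisfy

$$\rho(\theta_n^k(X))\le\theta_n^k(\rho(X)),\qquad k\ge0. \tag{14}$$

Let $K_n(x,z)=\min\{k\ge0:\theta_n^k(x)\ge z\}$, which is finite on $J_n^2$. Monotonicity of $\theta_n$ gives

$$K_n(x,z)\le K_n(x,y)+K_n(y,z)\le K_n(x,z)+1,\qquad x\le y\le z. \tag{15}$$

Fix $J$ and $[x,x+\varepsilon]\subset J$, and let $n$ be so large that $J'\subset J_n$. Apply (14) with $k=K_n(x,x+\varepsilon)$ to the law in (12) with $p=p_0$. By (13), $\theta_n^k(y)\ge y+\varepsilon'$ for every $y\in J$. Consequently,

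$$K_n(y,y+\varepsilon')\le K_n(x,x+\varepsilon),\qquad K_n(\min J,\max J)\le\lceil|J|/\varepsilon'\rceil\,K_n(x,x+\varepsilon). \tag{16}$$

Fix $x_0<x_1$ in $I$. Then $m_n:=K_n(x_0,x_1)\ge n(x_1-x_0)\to\infty$. Put

$$s_n(x)=\big(K_n(a_n,x)-K_n(a_n,x_0)\big)/m_n.$$

These functions are nondecreasing. They are locally uniformly bounded by (15) and by (16) with $[x,x+\varepsilon]=[x_0,x_1]$. By Helly's theorem, a subsequence converges pointwise to some $s$. By (15), along this subsequence,

$$K_n(x,z)/m_n\to s(z)-s(x),\qquad x\le z. \tag{17}$$

The second inequality in (16), with $J\supset[x_0,x_1]$, shows that $s$ is strictly increasing. Suppose that $s$ has a jump of size $j$. Near a continuity point, choose $[x,x+\varepsilon]$ over which $s$ increases by less than $j$. The first inequality in (16) gives the same bound over an interval around the jump, a contradiction. Hence $s$ is continuous.

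Finally, let $X,X'$ be finitely valued with $s(X')\le s(X)+t$. Take $t'>t$ and $k_n=\lceil t'm_n\rceil$. By (17), $X'\le\theta_n^{k_n}(X)$ for large $n$. By (14), $K_n(\rho(X),\rho(X'))\le k_n$. Thus $s(\rho(X'))\le s(\rho(X))+t'$, and letting $t'\downarrow t$ gives (1).

**3 ⇒ 1.** Let $v,v'$ solve (5), and suppose that $t=\max_i(s(v'_i)-s(v_i))>0$. Every successor $j$ of a maximizing state $i$ is also maximizing. Otherwise we could raise $v'_j$ slightly while keeping the premise of (1), and (C2) would contradict its conclusion at $i$. Some absorbing state is therefore maximizing, which is impossible. Hence $v'\le v$, and symmetry finishes the proof. ∎

## B. Estimates and Normal Form

Let $\rho$ be smooth and let $J\subset I$ be a compact interval. The positive constants $C,\kappa,\Gamma$ may change between lines, but never depend on the filtration. The letter $\omega$ denotes a bounded nondecreasing function with $\omega(0+)=0$.

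### B.1. Basic Estimates

For $J$-valued $X,X'$, equation (2) gives

$$\rho(X)-\rho(X')=\mathbb E[\psi(X,X')(X-X')],\qquad\psi(x,x')=\int_0^1\!\!\int_0^1U_x(x'+r(x-x'),\mu_p)\,dr\,dp. \tag{18}$$

The function $\psi$ depends on the two laws, but it is $C$-Lipschitz with values in $[1/C,C]$. Taking distinct constants $X,X'\to y$ shows that $H_x(y,y)=1$. Hence $H(x,y)-(x-y)$ and $H_x+H_y$ are smooth multiples of $(x-y)^2$.

Let $v=\mathbb E(X-y)^2$ and take $\mu=\delta_y$ in (2). The first two $x$-derivatives of $U(x,\mu_p)-U(x,\delta_y)$ are bounded by $\omega(v)$. Also $|\mathbb E[X-y]|\le|\mathbb EH(X,y)|+Cv$. Taylor's formula yields

$$|\rho(X)-y-\mathbb EH(X,y)|\le\omega(v)\big(|\mathbb EH(X,y)|+v\big). \tag{19}$$

Call $f$ a *gauge* if $|f(u)-u|\le Cu^2$ and $uf(u)\ge u^2/C$ on a subset of $[-C,C]$, where $C\ge1$. There are $\Gamma,\kappa$ depending only on $C$ such that every gauge satisfies

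$$f(u)+\kappa u^2\le e_\Gamma(u):=(e^{\Gamma u}-1)/\Gamma. \tag{20}$$

Indeed, $\partial_\Gamma e_\Gamma(u)=u^2\int_0^1re^{\Gamma ur}dr$, so it suffices to show $f\le e_{4C^2}$ and take $\Gamma=4C^2+1$. For $u\ge-1/(2C)$, we have $1+4Cf(u)\le(1+2Cu)^2\le e^{4Cu}$. For smaller $u$, we have $f(u)\le-1/(2C^2)<e_{4C^2}(u)$.

The functions $H(y+\cdot,y)$ and $-H(y-\cdot,y)$ are gauges. If $Y$ is a $J$-valued solution of the limit equation, Itô's formula and (20) give

$$de^{\Gamma Y}=\Gamma e^{\Gamma Y_-}(dV(Y)+dA),\qquad dA\ge\kappa\,d[Y],$$

and likewise for $-Y$. So $e^{\pm\Gamma Y}$ are bounded submartingales. For all stopping times $\tau$, it follows that

$$\operatorname{ess\,inf}Y_T\le Y_\tau\le\operatorname{ess\,sup}Y_T,\qquad\mathbb E\big[[Y]_T-[Y]_\tau\,|\,\mathcal F_\tau\big]\le C. \tag{21}$$

### B.2. From the Scale to the Linear Inequality

We prove (b) ⇒ (c) of **Theorem 2**. Let $s$ be a cash scale of $\bar\rho$. The maps $\phi_t=s^{-1}(s+t)$ are defined on any given compact set for small $t>0$. Put $w_t(x)=(\phi_t(x)-x)/(\phi_t(x_0)-x_0)$ for a fixed $x_0$.

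If $X$ is finitely valued and $y=\bar\rho(X)$, then (1) gives $\mathbb EH(\phi_t(X),\phi_t(y))\le0=\mathbb EH(X,y)$. Therefore

$$\mathbb E\big[H_x^t\,w_t(X)+H_y^t\,w_t(y)\big]\le0, \tag{22}$$

where $H_x^t,H_y^t$ are averages along segments and tend uniformly to $H_x(X,y),H_y(X,y)$.

Apply (22) to the laws of **Lemma A** for $\bar\rho$ with $p=p_0$. This gives $w_t(x)\le Cw_t(y)$ for $x,y\in J$ and small $t$. Thus $w=\liminf_{t\downarrow0}w_t$ is locally bounded away from $0$ and $\infty$. Along a sequence realizing the lower limit at $y$, (22) gives $\mathbb EF(X)\le0$, where

$$F(x)=w(x)H_x(x,y)+w(y)H_y(x,y).$$

For two-point laws, this says that $F(z)/H(z,y)\le F(x)/H(x,y)$ whenever $x<y<z$. Hence $F\le\beta(y)H(\cdot,y)$ for some number $\beta(y)$. Fixing $x,z$ on either side of $J$ shows that $\beta$ is bounded on $J$.

Dividing by $H_x$ gives $w(x)\le w(y)+C|x-y|$, so $w$ is locally Lipschitz. The function $F-\beta(y)H(\cdot,y)$ attains its maximum $0$ at $x=y$. Where $w'(y)$ exists, differentiation gives $\beta(y)=w'(y)$. This proves (7).

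### B.3. Normal Form

Assume (c). We first replace $w$ by a smooth function satisfying (7) on $J^2$.

Work on a slightly larger compact interval. Let $h(x)=c_0-e^{\Gamma x}$, with $c_0$ so large that $h>0$ there. Then

$$\mathcal L(wh)=h(y)\mathcal Lw-\Gamma e^{\Gamma y}w(x)H_x\Big(e_\Gamma(x-y)-\frac{w(y)H}{w(x)H_x}\Big).$$

The last fraction is a gauge in $x-y$. By (20), a suitable $\Gamma$ gives $\mathcal L(wh)\le-\kappa(x-y)^2$.

For any $\tilde w$, we can write

$$\frac{\mathcal L\tilde w}{H_x}=\tilde w(x)-\tilde w(y)-\tilde w'(y)(x-y)+(x-y)^2\big[A_0(x,y)\tilde w(y)+A_1(x,y)\tilde w'(y)\big]$$

with continuous $A_0,A_1$. Take $\tilde w=wh$ and average the strict inequality at $(x+r,y+r)$ against a mollifier in $r$. The first three terms become those of the mollified function. The bracket does so up to a uniformly small error, because $\tilde w$ and $\tilde w'$ are bounded. A sufficiently fine mollification, again called $w$, therefore satisfies (7) on $J^2$.

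Now change variables by $s$ with $s'=1/w$. Smoothness of $\rho$ is preserved, $H$ becomes $s'(y)H(x,y)$, and Itô's formula shows that $dV$ becomes $s'(Y_-)dV$. The recursion and the limit equation are thus transformed into those of the new CE.

We keep the same letters in the new variables and write $H(m+u,m)=\ell(m,u)$. The chain rule gives $\ell_m=\mathcal Lw/w(y)$. On the convex set $\mathcal J=\{(m,u):m,\,m+u\in J\}$ we obtain

$$\ell(m,u)=u+u^2q(m,u),\qquad q_m\le0,\qquad1/C\le\ell_u\le C, \tag{23}$$

with $q$ smooth near $\mathcal J$. Moreover, $V(Y)=Y-Y_0+\int q(Y_-,\Delta Y)\,d[Y]$.

For $J$-valued $X$, $m\in J$, and $v=\mathbb E(X-m)^2$, we have

$$(\rho(X)-m)^\pm\le C\big(\mathbb E\ell(m,X-m)\big)^\pm+\omega(v)v. \tag{24}$$

This follows from (19) for small $v$, and by enlarging $\omega$ otherwise.

By (23), the derivative of $m\mapsto\mathbb E\ell(m,X-m)$ is at most $-1/C$. Its root $\bar\rho(X)$ is therefore unique, and it satisfies (2) on $J$ by the implicit function theorem. The same derivative bound shows that **if $\rho=\bar\rho$, then (24) holds with $\omega=0$.**

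In **Appendices C and D**, we assume (23) and take payoffs in a compact interval $J_0$ inside the interior of $J$.

## C. Existence for the Limit Equation

We find $\varepsilon_0>0$, depending only on $\ell,J_0,J$, with the following property: if a $J_0$-valued $\xi$ has a solution $Y$ and $\|\zeta\|_\infty\le\varepsilon_0$, then $\xi+\zeta$ has a $J$-valued solution. Existence then follows by moving from a constant to any $J_0$-valued payoff in finitely many steps. By (21), each intermediate solution stays in $J_0$.

**Step 1: Change of measure.** Put $G=\ell_u(Y_-,\Delta Y)$ and

$$L=\int\ell_{uu}(Y_-,0)\,dY+\sum\big(G-1-\ell_{uu}(Y_-,0)\Delta Y\big),\qquad\Lambda X=X-X_0+[L,X].$$

Then $1+\Delta L=G$ and $d[L]\le C\,d[Y]$. If $A$ has finite variation, then $\Lambda A=\int G\,dA$.

Write $L=L^{\rm m}+L^{\rm p}$ for the canonical decomposition. The process $a=1+\Delta L^{\rm p}$ is the predictable projection of $G$, so it lies in $[1/C,C]$. Let $M=\int a^{-1}dL^{\rm m}$, and let $Z$ be its stochastic exponential. We have $1+\Delta M=G/a\ge C^{-2}$, and $[M]$ inherits the bound in (21). Moreover,

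$$\log(Z_T/Z_\tau)\ge M_T-M_\tau-C([M]_T-[M]_\tau).$$

Jensen's inequality gives $Z_\tau\le C\,\mathbb E[Z_T|\mathcal F_\tau]$. As in [25], $Z$ is thus uniformly integrable and defines a probability $\mathbb Q\sim\mathbb P$.

Since $[L^{\rm p},X]=\int\Delta L^{\rm p}dX$ [26, I.4.49], we have $\Lambda X=\int a\,d(X+[M,X])$. By Girsanov's theorem,

$$X\text{ is a }\mathbb Q\text{-local martingale}\iff\Lambda X\text{ is a }\mathbb P\text{-local martingale}. \tag{25}$$

For adapted finite-variation processes $B$ with $B_0=0$, and for semimartingales $D$, set

$$\|B\|=\sup_t\Big\|\mathbb E_{\mathbb Q}\Big[\int_{(t,T]}|dB|\ \Big|\ \mathcal F_t\Big]\Big\|_\infty,\qquad|D|_*=\|D\|_\infty+\big\|[D]\big\|^{1/2}.$$

The processes with $\|B\|<\infty$ form a Banach space.

Applying (20) to the gauge $\ell/\ell_u$ gives $\ell_ue_\Gamma\ge\ell+\kappa u^2$. By Itô's formula, $\Lambda(e^{\Gamma Y})$ is then a $\mathbb P$-local martingale plus a process $A$ with $dA\ge\kappa\,d[Y]$. By (25), $e^{\Gamma Y}-\int G^{-1}dA$ is a $\mathbb Q$-local martingale. Hence $|Y|_*\le C$.

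**Step 2: Expansion.** If $|D|_*$ is small, then $Y+D$ stays in $J$, and

$$V(Y+D)=V(Y)+\Lambda\Big(D-\int D_-\,d\Pi+\mathcal B(D)\Big),\qquad\Pi=-\int G^{-1}q_m(Y_-,\Delta Y)\,d[Y]. \tag{26}$$

The process $\Pi$ is nondecreasing by (23). The remainder $\mathcal B(D)$ has finite variation. Its jumps are $G^{-1}R(D_-,\Delta D)$, where, at $(m,u)=(Y_-,\Delta Y)$,

$$R(b,c)=\ell(m+b,u+c)-\ell(m,u)-b\,\ell_m(m,u)-c\,\ell_u(m,u).$$

With $q^D=q(Y_-+D_-,0)$, its continuous part is

$$\int\big(q^D-q^0-D_-q_m(Y_-,0)\big)d[Y]^c+2\int(q^D-q^0)\,d[Y,D]^c+\int q^D\,d[D]^c.$$

The bounds $|\ell_{mm}|\le Cu^2$, $|\ell_{mu}|\le C|u|$, and $|\ell_{uu}|\le C$ imply

$$|R_b|\le C(|bu|+|c|)(|u|+|c|),\qquad|R_c|\le C(|bu|+|c|).$$

Apply the Cauchy–Schwarz and Kunita–Watanabe inequalities, using $|Y|_*\le C$. For small $D,D'$, we get

$$\mathcal B(0)=0,\qquad\|\mathcal B(D)-\mathcal B(D')\|\le C(|D|_*+|D'|_*)\,|D-D'|_*. \tag{27}$$

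**Step 3: Contraction.** Let $\hat\Pi$ be the $\mathbb Q$-compensator of $\Pi$. Its stochastic exponential $\mathcal E$ is predictable and nondecreasing. Given $B$, define

$$D^B_t=\mathbb E_{\mathbb Q}\Big[\frac{\mathcal E_t}{\mathcal E_T}\zeta+\int_{(t,T]}\frac{\mathcal E_t}{\mathcal E_r}\,dB_r\ \Big|\ \mathcal F_t\Big].$$

Then $D^B_T=\zeta$ and $|D^B|\le\|\zeta\|_\infty+\|B\|$. Integration by parts shows that $D^B-\int D^B_-d\hat\Pi+B$ is a $\mathbb Q$-local martingale. The same holds with $\Pi$ in place of $\hat\Pi$.

In Itô's formula for $(D^B)^2$, the term $2(D^B_-)^2d\hat\Pi$ is nonnegative. It follows that $|D^B|_*\le3(\|\zeta\|_\infty+\|B\|)$, and by linearity $|D^B-D^{B'}|_*\le3\|B-B'\|$.

By (27), for small $\varepsilon_0$, the map $B\mapsto\mathcal B(D^B)$ is a contraction of the ball $\|B\|\le\varepsilon_0$ into itself. At its fixed point, (25) and (26) show that $Y+D^B$ solves the limit equation for $\xi+\zeta$. ∎

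## D. Convergence

### D.1. A Stability Estimate Uniform in the Filtration

On a step filtration, the subscript $i$ refers to the date $t_i$. For an adapted $J$-valued process $\tilde Y$, put

$$v_i=\mathbb E_{i-1}(\Delta\tilde Y_i)^2,\qquad\varepsilon_i=\big|\mathbb E_{i-1}\ell(\tilde Y_{i-1},\Delta\tilde Y_i)\big|+\omega(v_i)v_i,$$

with $\omega$ from (24).

**Lemma D** *Let $Y=\mathcal R(\xi)$ with $\xi\in J_0$. Suppose that $\sum\varepsilon_i\le1$, and put $\zeta=|\xi-\tilde Y_T|+\sum\varepsilon_i$. Then, for every $\lambda>1$,*

$$|Y_i-\tilde Y_i|\le C\lambda\,\mathbb E_i\zeta+C/\log\lambda. \tag{28}$$

*Proof.* Apply (18) conditionally to $Y_i$ and the constant $Y_{i-1}$. It gives $\mathbb E_{i-1}f(\Delta Y_i)=0$ for a gauge $f$ known at $t_{i-1}$. Now apply (20) to $f$ and to $\ell$, and sum the increments of $e^{\Gamma Y}$ and $e^{\Gamma\tilde Y}$. This yields

$$\mathbb E_i\sum_{j>i}\big((\Delta Y_j)^2+(\Delta\tilde Y_j)^2\big)\le C. \tag{29}$$

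Let $D=Y-\tilde Y$, and let $X'$ be the projection of $Y_{i-1}+\Delta\tilde Y_i$ onto $J$. Because $Y$ stays in $J_0$, we have $Y_i-X'=\chi\,\Delta D_i$ with $\chi\in[\kappa,1]$. Furthermore, $\chi=1$ unless $|\Delta\tilde Y_i|\ge\operatorname{dist}(J_0,\partial J)$. By (18),

$$Y_{i-1}-\rho(X'|\mathcal F_{t_{i-1}})=\mathbb E_{i-1}[G_i\Delta D_i],\qquad G_i=\chi\,\psi(Y_i,X')\in[1/C,C]. \tag{30}$$

The conditional variance of $G_i$ is at most $C\,\mathbb E_{i-1}[(\Delta Y_i)^2+(\Delta\tilde Y_i)^2]$.

Suppose that $D_{i-1}>0$, and put $u=X'-Y_{i-1}$. Then $\min(\Delta\tilde Y_i,0)\le u\le\Delta\tilde Y_i$, so $(\tilde Y_{i-1},u)\in\mathcal J$. By (23),

$$\ell(Y_{i-1},u)\le\ell(\tilde Y_{i-1},u)\le\ell(\tilde Y_{i-1},\Delta\tilde Y_i).$$

By (24), the left side of (30) is at least $-C\varepsilon_i$. The case $D_{i-1}<0$ is symmetric. With $R_i=G_i/\mathbb E_{i-1}G_i$, we obtain

$$|D_{i-1}|\le\mathbb E_{i-1}\big[R_i|D_i|\big]+C\varepsilon_i.$$

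Hence $|D_i|\le C\,\mathbb E_i[\zeta Z_T/Z_i]$, where $Z_i=\prod_{j\le i}R_j$ is a martingale.

It remains to bound the tail of $Z_T/Z_i$, for which we follow the idea of [27]. Since $\log R_j\ge R_j-1-C(R_j-1)^2$, (29) gives $\mathbb E_i\log(Z_T/Z_i)\ge-C$. Also $\mathbb E_i\log^+(Z_T/Z_i)\le1$. By Markov's inequality, $\mathbb P_i(Z_T\ge\kappa Z_i)\ge1/2$ for all $i$.

Let $\tau$ be the first date at which $Z>\lambda$. Since $Z_\tau\le C\lambda$,

$$\mathbb E[Z_T;Z_T>\lambda]\le C\lambda\,\mathbb P(\tau\le T)\le2C\lambda\,\mathbb P(Z_T\ge\kappa\lambda).$$

Integration against $d\lambda/\lambda$ on $(1,\infty)$ gives $\mathbb E[Z_T\log^+Z_T]\le C$. The same argument applies conditionally to $Z/Z_i$. Splitting $\mathbb E_i[\zeta Z_T/Z_i]$ at $Z_T/Z_i=\lambda$ proves (28), because $\zeta$ is bounded. ∎

### D.2. Approximation of a Solution

Let $Y$ be any solution for $\xi$, and let $(\mathbb F^n,\xi_n)$ be an approximation with values in $J_0$. We prove that

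$$\mathcal R^n(\xi_n)\to Y\quad\text{if }\rho=\bar\rho\text{ or }\mathbb F\text{ is quasi-left-continuous}. \tag{31}$$

**Step 1: A forward equation.** The martingale $N=V(Y)$ has bounded jumps. It is in BMO by (21), so $N_T\in L^4$.

Let $\mathcal D$ be the image of $\mathcal J$ under $(m,u)\mapsto(m,\ell(m,u))$. On $\mathcal D$, the relation $d=\ell(m,u)$ is inverted by $u=d+d^2r(m,d)$ with $r$ smooth. Extend $r$ to a bounded Lipschitz function on $\mathbb R^2$. Comparing jumps, and using $r(m,0)=-q(m,0)$ for the continuous parts, gives

$$Y=Y_0+N+\int r(Y_-,\Delta N)\,d[N]. \tag{32}$$

Put $N^n=\mathbb E[N_T|\mathcal F^n_\cdot]$ and $d_i=\Delta N^n_i$. Let $\hat Y^n$ solve (32) forward in time with $N^n$ in place of $N$.

The martingales $N^n$ are bounded in $L^2$ and converge to $N$. For such a sequence, $(N^n,\int N^n_-dN^n)\to(N,\int N_-dN)$ jointly [28, Theorem 2.2]. Hence $(N^n,[N^n])\to(N,[N])$.

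Pass to an almost surely convergent subsequence, fix a sample point, and apply time changes making this convergence uniform. Then $\Delta N^n\to\Delta N$ uniformly. The function $t\mapsto r(Y_{t-},\Delta N_t)$ has one-sided limits everywhere, so it is a uniform limit of finite combinations of indicators of intervals and points. Therefore

$$\int r(Y_-,\Delta N^n)\,d[N^n]\to\int r(Y_-,\Delta N)\,d[N]\quad\text{uniformly}.$$

Gronwall's inequality gives $\hat Y^n\to Y$ uniformly. Undoing the time changes, we conclude that $(\hat Y^n,N^n)\to(Y,N)$ jointly in probability.

**Step 2: Localization.** Let $\sigma_n$ be the first date $t_i$ at which $(\hat Y^n_{i-1},d_i)\notin\mathcal D$. The pair $(Y_-,\Delta N)$ stays in a compact subset of the interior of $\mathcal D$, so $\mathbb P(\sigma_n\le T)\to0$.

Define $\tilde Y^n$ by deleting the increments of $\hat Y^n$ at and after $\sigma_n$. This process is adapted and $J$-valued, and $\ell(\tilde Y^n_{i-1},\Delta\tilde Y^n_i)=d_i1_{\{t_i<\sigma_n\}}$. Since $\mathbb E_{i-1}d_i=0$,

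$$\mathbb E\sum_i\big|\mathbb E_{i-1}\ell(\tilde Y^n_{i-1},\Delta\tilde Y^n_i)\big|\le\mathbb E\sum_i|d_i|1_{\{\sigma_n=t_i\}}\le\|N_T\|_2\,\mathbb P(\sigma_n\le T)^{1/2}\to0. \tag{33}$$

**Step 3: The remaining error.** If $\rho=\bar\rho$, then $\omega=0$, and (33) gives $\sum\varepsilon_i\to0$ in probability.

If $\mathbb F$ is quasi-left-continuous, then $\langle N\rangle$ is continuous. We argue in the spirit of [29]. Weak convergence of the filtrations gives

$$A^n:=(N^n)^2-\mathbb E[N_T^2-\langle N\rangle_T\,|\,\mathcal F^n_\cdot]\to\langle N\rangle.$$

Thus $\max_j|\Delta A^n_j|\to0$ in probability. This convergence also holds in $L^1$, since $\sup|A^n|$ is bounded in $L^2$. Now

$$v_i\le C\,\mathbb E_{i-1}d_i^2=C\,\mathbb E_{i-1}\Delta A^n_i\le C\,\mathbb E_{i-1}\max_j|\Delta A^n_j|.$$

Doob's inequality gives $\max_iv_i\to0$ in probability. As $\mathbb E\sum v_i\le C$, we again have $\sum\varepsilon_i\to0$ in probability.

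Finally, delete all increments from the first step at which the partial sum of the $\varepsilon_i$ exceeds 1. That step is predictable, and it occurs with vanishing probability. **Lemma D** now applies with $\mathbb E\zeta\to0$. Use Doob's inequality and then let $\lambda\to\infty$. This gives $\sup_t|\mathcal R^n_t(\xi_n)-\tilde Y^n_t|\to0$ in probability, which proves (31). ∎

## E. Proofs of Theorems 2 and 3

### E.1. Proof of Theorem 2

The implication (b) ⇒ (c) is in **Appendix B**.

Assume (c). **Appendix C** gives existence in every filtration, and (31) gives (a) together with the final assertion. For uniqueness, apply (31) to $\bar\rho$, with $\mathbb F$ sampled on grids of vanishing mesh. Every solution is the limit of this one sequence, so (d) holds. Clearly (d) implies (e).

We next show that each of (a) and (e) implies that, on every absorbing chain with given absorbing values, the system

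$$\sum_jp_{ij}H(v_j,v_i)=0 \tag{34}$$

has at most one solution. This will give (b). Indeed, chains with one transient state show that $H$ defines an implicit mean $\bar\rho$. Then (34) is (5) for $\bar\rho$, and **Theorem 1** supplies its cash scale.

*Assume (e).* Let $\nu$ be the Lévy measure, and take dates $t_k\uparrow T$ with $t_0=0$. Choose sets $B_k$ of jump sizes with $\nu(B_k)(t_k-t_{k-1})=1$. For each state $i$, split $B_k$ into sets $B_{kij}$ of relative measure $p_{ij}$.

Start a process $S$ at any state. During $(t_{k-1},t_k]$, move it from $i$ to $j$ when the Lévy process has a jump in $B_{kij}$. Infinitely many such transitions occur before $T$, so $S$ is absorbed before $T$, after an integrable number of steps. If $v$ solves (34), then $Y=v_S$ is piecewise constant and $V(Y)=\sum H(Y,Y_-)$ has zero compensator. The terminal value of $Y$ is the absorbing value. Hence (e) determines $v$ at the starting state.

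*Assume (a).* Let $S$ be the continuous-time chain with generator $(p_{ij})-\mathrm{Id}$, started at $i_0$. Run it with the clock $\log(T/(T-t))$, and let $\mathbb F$ be the resulting filtration, which is quasi-left-continuous. Let $\mathbb F^n$ be the tree that observes $S$ at multiples of $h_n$ up to clock time $n$, where the $h_n\to0$ are negative powers of 2.

Suppose that $\zeta$ depends on $S$ at finitely many dyadic clock times. By the Markov property, for large $n$ its $\mathbb F^n$-martingale is the sampled $\mathbb F$-martingale. Such variables are dense in $L^1$, so $\mathbb F^n\to\mathbb F$.

Let $v$ solve (34). The payoffs $\xi_n=v_{S_n}$ converge to the absorbing value. By (19), one backward step of length $h$ maps a vector of values $u$ to

$$u_i+h\sum_jp_{ij}H(u_j,u_i)+o(h),$$

uniformly on compact sets. This is a consistent scheme for a locally Lipschitz differential equation, started at its equilibrium $v$. We can therefore choose $h_n$ so small that $\mathcal R^n_0(\xi_n)\to v_{i_0}$. By invariance, $v_{i_0}$ does not depend on the solution $v$. ∎

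### E.2. Proof of Theorem 3

*Sufficiency.* Let $\rho$ be smooth with betweenness, and let $X$ have a finitely supported law $\mu$ with $y=\rho(\mu)$. Then $\rho(p\mu+(1-p)\delta_y)=y$. Letting $p\downarrow0$ in (19) gives $\mathbb EH(X,\rho(X))=0$. By (18), this extends to all payoffs.

If $\rho(X)>y$, choose $r$ with $\rho(X\wedge r)=y$. Then $\mathbb EH(X,y)>\mathbb EH(X\wedge r,y)=0$. The case $\rho(X)<y$ is symmetric. Thus $H$ defines an implicit mean and $\bar\rho=\rho$. A cash scale now gives (b) of **Theorem 2**, and (31) applies in every filtration.

*Necessity of the scale.* Let $\rho$ be any CE that is invariant on all filtrations. Run an absorbing chain $S$ at deterministic dates $t_k\uparrow T$, and let $\mathbb F^n$ observe its first $n$ steps. By martingale convergence, $\mathbb F^n$ converges to the filtration of the whole chain.

If $v$ solves (5), the payoffs $v_{S_n}$ converge to the absorbing value and have recursive value $v_{S_0}$. Invariance therefore forces uniqueness in (5), and **Theorem 1** gives a cash scale.

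*Necessity of betweenness.* Let $X$ have a finitely supported law $\mu$, and let $\mathbb F$ reveal $X$ at time $T/2$. This is a tree with value $\rho(\mu)$.

Fix $p\in(0,1)$, and let $\gamma$ be an independent geometric variable with parameter $p$. Place $n$ dates in a shrinking window after $T/2$. Reveal $X$ at the $\gamma$-th date, and pay a constant $y$ if $\gamma>n$. The law of $X$ is unchanged until it is revealed, so this is an approximation.

Its value is $F^n(y)$, where $F(y)=\rho(p\mu+(1-p)\delta_y)$. Hence $F^n(y)\to\rho(\mu)$. Since $F$ is increasing, its orbits are monotone, and therefore

$$F(y)\le y\ \text{ if }y\ge\rho(\mu),\qquad F(y)\ge y\ \text{ if }y\le\rho(\mu). \tag{35}$$

Now let $\mu=\alpha\mu_1+(1-\alpha)\mu_0$ with $0<\alpha<1$. Draw a label $\iota\in\{0,1\}$ with $\mathbb P(\iota=1)=\alpha$, and draw $X$ from $\mu_\iota$. Let $\mathbb F$ reveal $(\iota,X)$ at time $T/2$.

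Take an independent geometric $\gamma$ with parameter $p=n^{-1/2}$, and place $2n$ dates in the window. Reveal $(\iota,X)$ at date number $2\gamma-\iota$, and pay $y$ if $\gamma>n$. Before the announcement, the conditional probability of $\iota=1$ is either $\alpha$ or $\alpha(1-p)/(1-\alpha p)$. As $p\to0$ and $(1-p)^n\to0$, this is again an approximation.

Each date can announce only one of the two labels. For $y=\max_j\rho(\mu_j)$, backward induction with (35) shows that every value before the announcement is at most $y$. In the limit, $\rho(\mu)\le\max_j\rho(\mu_j)$. The choice $y=\min_j\rho(\mu_j)$ gives the lower bound in the same way. ∎
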